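# Learning Retrospective Knowledge at the Current State Can Take Quadratically More Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reverse General Value Functions (Reverse GVFs) describe an agent's expected past given its present state. On-policy, they are ordinary value functions of the time-reversed chain, which suggests that they are equally easy to learn. We show that this is false for the state the agent currently occupies. Consider one stationary trajectory of length $T$, with bounded rewards and discounts bounded away from one. Suppose the value function is exactly linear in $K\ge3$ bounded features, with weights at most $K$ in magnitude. A forward GVF can be estimated at the last state with mean squared error $O(K\log(KT)/T)$, however slowly the chain mixes. For a Reverse GVF, the minimax error is $\Theta(K^2\log T/T)$ once $T\ge K^3$. If the mixing time is at most $\tau\ge 2$, the minimax error is $\min\{1,K\min\{K,\sqrt\tau\}/T\}$ up to logarithmic factors. For the worst class of $N\ge4$ candidate functions containing the truth, it is $\Theta(\min\{1,\log N\cdot\log(NT)/T\})$.

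## 1 Introduction

An agent's state carries information about both its future and its past. General Value Functions (GVFs; Sutton et al., 2011) express the first kind, called predictive knowledge. Zhang et al. (2020) introduced Reverse GVFs to express the second kind, called retrospective knowledge. They proved that their Reverse TD algorithm converges with linear function approximation, and they proposed detecting anomalies by comparing what has just happened with what the Reverse GVF expects.

Take a drone, as in their running example, that has flown for $T$ steps in an unfamiliar environment. We hand its complete log to a learner and ask one of two questions.

**Question 1.** *Given the drone's present state, how much energy should we expect it to use over the next few steps?*

**Question 2.** *Given the drone's present state, how much energy should we expect it to have used over the last few steps?*

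The questions look equally hard. Zhang et al. (2020) observe that on-policy Reverse TD corresponds to ordinary TD on the reversed chain, and they locate the difficulty of this correspondence in the off-policy setting. Question 2 may even look easier, because the log already contains a sample of the quantity of interest.

Reversal, however, also moves the present state from the end of the log to its beginning. In this paper, we show that this changes the minimax error. For $K$ bounded features that represent the value exactly, with weights bounded by $K$ and discounts bounded away from one, we obtain the following rates.

| | Question 1 | Question 2 |
|---|---|---|
| No mixing assumption, $T\ge K^3$ | $O(K\log T/T)$ | $\Theta(K^2\log T/T)$ |
| Mixing time at most $\tau$ | $\tilde O(K/T)$ | $\tilde\Theta(\min\{1,K\min\{K,\sqrt\tau\}/T\})$ |

A tilde hides logarithms of $KT$. Thus order $K\log K$ steps answer Question 1 to a small constant accuracy, while Question 2 can need order $K^2$ steps.

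The lower bounds apply to every estimator, so they limit any finite-sample strengthening of the convergence guarantee for Reverse TD. They come from an example in which each of order $K$ unknown bits causes order $K$ mistakes before it is revealed. The upper bounds are attained by variants of ridge regression on reverse returns.

## 2 Background

We consider a finite Markov Decision Process (MDP) and a fixed policy $\pi$, which generate $S_0,A_0,R_1,S_1,\dots$. Given a discount function $\gamma$ on states, the return and the reverse return are
$$G_t\doteq R_{t+1}+\gamma(S_{t+1})G_{t+1},\qquad \bar G_t\doteq R_t+\gamma(S_{t-1})\bar G_{t-1},\quad \bar G_0\doteq0 .$$

**Assumption 1.** The state chain is ergodic and starts from its stationary distribution $d_\pi$. Moreover, $|R_t|\le1$ and $0\le\gamma(s)\le\bar\gamma<1$.

We write $H\doteq1/(1-\bar\gamma)$. The GVF is $v_\pi(s)\doteq\mathbb E[G_t\mid S_t=s]$, and the Reverse GVF is $\bar v_\pi(s)\doteq\lim_{t\to\infty}\mathbb E[\bar G_t\mid S_t=s]$. Theorem 1 of Zhang et al. (2020) shows that this limit exists and satisfies the reverse Bellman equation. Under Assumption 1, that equation reads
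$$\bar v_\pi(S_t)=\mathbb E\big[R_t+\gamma(S_{t-1})\bar v_\pi(S_{t-1})\mid S_t\big].\tag{1}$$
All returns and values lie in $[-H,H]$.

The mixing time is the least $t$ such that, from every initial state, the law of $S_t$ is within $1/4$ of $d_\pi$ in total variation. We write $[n]\doteq\{1,\dots,n\}$. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences.

## 3 Estimation at the Current State

Each state has a feature vector $x(s)\in\mathbb R^K$, and we write $x_t\doteq x(S_t)$.

**Assumption 2.** We have $\|x(s)\|_\infty\le1$ and $\bar v_\pi(s)=x(s)^\top w_*$ for all $s$, where $\|w_*\|_\infty\le B$ and $B\ge1$.

An estimator sees $S_0,A_0,R_1,\dots,S_T$, where $T\ge2$, together with the features and discounts of the visited states. States are identified by arbitrary names. The estimator knows the numerical bounds in our assumptions but not the MDP, and its memory and computation are unrestricted. We study
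$$\bar{\mathcal E}(T,K,B,\tau)\doteq\inf_{\hat v}\ \sup\ \mathbb E\big[(\hat v-\bar v_\pi(S_T))^2\big].$$
The supremum is over all instances that satisfy Assumptions 1 and 2 and have mixing time at most the integer $\tau$. Taking $\tau=\infty$ removes the last restriction. We abbreviate $\iota\doteq\log(2KBT)$.

We first record the benchmark for predictive knowledge, which follows from standard online regression arguments (cf. Forster and Warmuth, 2003). All proofs are in the appendix.

**Proposition 1.** (Forward GVFs) *Under Assumption 1, and Assumption 2 with $v_\pi$ in place of $\bar v_\pi$, the value $v_\pi(S_T)$ can be estimated with mean squared error at most $CH^3K\iota/T$. Under Assumptions 1 and 2 as stated, the same holds for $\bar v_\pi(S_0)$.*

The second claim says that a Reverse GVF is easy to estimate at the first state of the log. Our main result says that the same function is harder to estimate at the last state.

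**Theorem 1.** (Lower bounds) *Let $K\ge3$.*

*(a) If $B\ge K$ and $2\le\tau\le\infty$, then*
$$\bar{\mathcal E}(T,K,B,\tau)\ge c\,\min\Big\{1,\frac{K\min\{K,\sqrt\tau\}}{T}\Big\}.$$

*(b) If $B\ge1$ and $T\ge K^2$, then*
$$\bar{\mathcal E}(T,K,B,\infty)\ge c\,\frac{K^2}{T}\log\Big(1+\frac{T}{K^2}\min\Big\{1,\frac{B^2}{K^2}\Big\}\Big).$$

*Both bounds hold already for MDPs with one action, deterministic rewards, and any prescribed constant discount in $[0,\bar\gamma]$.*

Theorem 1 also bounds cumulative error. By Lemma 3 in the appendix, every online algorithm accumulates expected squared error at least $T\bar{\mathcal E}$ over its first $T$ steps in the worst case. This includes Reverse TD($\lambda$) with any step sizes. There is no conflict with convergence on a fixed MDP, because the hard instances depend on $T$.

**Matching Upper Bounds.** Theorem 1 cannot be improved by much.

**Theorem 2.** (Upper bounds) *For all $K\ge1$, $B\ge1$ and $1\le\tau\le\infty$,*
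$$\bar{\mathcal E}(T,K,B,\tau)\le C\min\Big\{H^2,\ \frac{H^4K^2\iota}{T},\ \frac{H^5K\sqrt\tau\,\iota^2}{T}\Big\}.$$

Fix $\bar\gamma$ and let $K\ge3$. The two theorems give
$$\bar{\mathcal E}(T,K,B,\infty)=\Theta\Big(\frac{K^2\log T}{T}\Big)$$
when $B=K$ and $T\ge K^3$, and also when $1\le B\le T$ and $T\ge K^5$. For $B=K$ and every $\tau\ge2$, they agree within a factor $O(\iota^2)$.

The obstacle in Theorem 2 is that the noise in (1) is centered given the future, whereas a learner's prediction is a function of the past. We overcome it by noting that ridge regression can be run backwards from its final sufficient statistics. These statistics take $O(K^2\iota)$ bits to describe, and once they are fixed, the predictions are essentially functions of the future.

The square root of $\tau$ has a separate explanation. Up to logarithms, a stretch of $\tau$ steps that raises the log-determinant of the design matrix by $I$ costs at most $I+\min\{\tau,I^2\}\le 2\sqrt\tau\,I$. The total increase is $O(K\iota)$.

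**General Function Approximation.** The quadratic cost is not special to linear features. Let $x(s)$ take values in an arbitrary set. Replace Assumption 2 by $\bar v_\pi=f_*\circ x$, where $f_*$ belongs to a known class of at most $N$ functions with values in $[-H,H]$. Let $\bar{\mathcal E}_{\rm fin}(T,N)$ be the supremum, over such classes, of the minimax error at $S_T$ with no restriction on mixing.

**Theorem 3.** (Finite classes) *Under Assumption 1, for $N\ge4$,*
$$c\min\Big\{1,\frac{\log N\cdot\log(NT)}{T}\Big\}\le\bar{\mathcal E}_{\rm fin}(T,N)\le CH^4\min\Big\{1,\frac{\log N\cdot\log(NT)}{T}\Big\}.$$

The lower bound holds for every constant discount, including $\gamma=0$. For a forward GVF with $\gamma=0$, the aggregating algorithm (Vovk, 1998) and Lemma 3 give $O(\log N/T)$.

## 4 The Hard Example

We describe the simplest version of the construction, with $\gamma=0$. The Reverse GVF is then the expected last reward given the current state.

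**Terrain or Wind.** A flight has $n$ legs of $n$ steps each. The reward at step $k$ of leg $j$ is a uniformly random sign $\theta_{jk}$, which we may read as a deviation in energy use. Each leg has an unknown fair bit $\sigma_j$.

- If $\sigma_j=1$, the pattern $\theta_j=(\theta_{j1},\dots,\theta_{jn})$ is caused by terrain and is the same on every flight.
- If $\sigma_j=0$, the pattern is caused by wind and is redrawn for each flight.

With $e_k$ the $k$-th basis vector of $\mathbb R^n$, we use the $2n+1$ features and weights
$$x_{jk}=\Big(e_k,\ \big(-\theta_{ik}\mathbb 1\{i>j\}\big)_{i\in[n]},\ -\frac1n\sum_{i<j}\sigma_i\theta_{ik}\Big),\qquad w_*=\Big(\sum_i\sigma_i\theta_i,\ \sigma,\ n\Big).$$
All terms but one cancel, so $x_{jk}^\top w_*=\sigma_j\theta_{jk}$. The state consists of the current feature vector and the features and rewards still to come on this flight. The learner sees only its name and its feature vector.

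**Why the Features Are Exact.** On a terrain leg, the last reward is always $\theta_{jk}$. On a wind leg, $\theta_{jk}$ occurs only in the features of earlier legs. It is therefore independent of the current state, and its conditional mean is zero. In both cases, the Reverse GVF equals $\sigma_j\theta_{jk}$.

**Why Learning Is Slow.** During the first flight, nothing observed up to the end of leg $j$ depends on $\sigma_j$. Every estimator therefore has expected squared error at least $1/4$ at each of the $n^2$ steps. The next leg reveals $\sigma_j$, but it also starts the same problem afresh with $\sigma_{j+1}$.

**Why This Does Not Work for GVFs.** The features announce the wind before it blows. Noise around a forward value must have mean zero given the past, so it cannot be announced. Noise around a reverse value only needs to have mean zero given the future.

The appendix adds three ingredients. Random signs handle positive discounts, repeated noisy measurements yield the factor $\log T$, and about $K/\sqrt\tau$ independent routes with $n\approx\sqrt\tau$ yield the dependence on mixing.

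## 5 Related Work

Reverse GVFs and Reverse TD are due to Zhang et al. (2020), and Morimura et al. (2010) earlier learned on the reversed chain. Xu et al. (2021) prove an $O(1/T)$ rate for both forward and backward GVFs with linear features. They use independent off-policy samples, and their constants depend on the conditioning of the features. We know of no earlier minimax separation between the two kinds of GVF on an on-policy trajectory.

Work on TD and regression with Markovian data (e.g., Bhandari et al., 2018; Nagaraj et al., 2020; Mou et al., 2021; Peng, 2026) measures the error of the weights or of the whole value function. In that setting, a factor of the mixing time can be unavoidable even for ordinary regression. We measure error at the current state. There, mixing is not needed for the forward rate, and it enters the reverse rate through its square root.

Our criterion follows Han et al. (2021), who determine the minimax risk of predicting the next state of a tabular Markov chain without mixing assumptions. We borrow two devices from their proofs: averaging an online rule over suffixes of the trajectory, and using an idle state to turn cumulative error into error at time $T$. Chen et al. (2015) study a different asymmetry, between prediction and postdiction of a process whose law is known.

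Read backwards, our data resemble an adaptively designed regression. Khamaru et al. (2021) and Lattimore (2023) prove lower bounds for inference under such designs. Our use of a posterior mean as a covariate, so that two hypotheses explain the same data, is inspired by that literature. Those results concern error normalized by the design matrix, whereas our example incurs a dimension factor repeatedly along one trajectory.

The upper bound in Theorem 3 uses the version space averaging of Foster et al. (2024), which converts an offline error $\beta$ into an online error $O((\beta+1)\log N)$. Their matching lower bound is for learners that cannot see the labels. Theorem 3 gives a problem in which this product is necessary even though every label is observed. Our other upper bounds use the forecaster of Vovk (2001) and Azoury and Warmuth (2001), the method of mixtures (de la Peña et al., 2004; Abbasi-Yadkori et al., 2011), and blocking (Yu, 1994).

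## 6 Conclusion

We have shown that estimating a Reverse GVF at the current state can take quadratically more samples than estimating a GVF, even on-policy and with exact features. Without mixing assumptions, our rates are tight up to constants in the ranges stated in Section 3. With a bound on mixing, they are tight up to logarithms.

The hard instances have very large state spaces, and we assume nothing about the conditioning of the features. Our upper bounds do not cover discounts equal to one, and we have not optimized their dependence on $H$. These cases are left for future work.

## Broader Impact

This work is theoretical. It cautions against using sample sizes derived for forward prediction to decide when a Reverse GVF learned during deployment is accurate enough for anomaly detection.

## Appendix A: Lemmas

### A.1 Tools for the Lower Bounds

An *episode model* of length $L$ consists of a random parameter $\omega$, a function $f_\omega$ for each of its values, and a random sequence $(x_t,y_t)_{t\in[L]}$ with $|y_t|\le1$. All variables have finite support, and we require
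$$\mathbb E\big[y_t\mid\omega,x_t,(x_k,y_k)_{k>t}\big]=f_\omega(x_t).\tag{2}$$
The *cost* of the model is
$$\Delta\doteq\sum_{t=1}^L\Delta_t,\qquad \Delta_t\doteq\mathbb E\operatorname{Var}\big(f_\omega(x_t)\mid(x_k,y_k)_{k\le t}\big).$$

**Lemma 1.** *Fix an episode model, integers $M\ge1$ and $T\ge L+1$, and a constant discount in $[0,\bar\gamma]$. From independent copies $\omega_1,\dots,\omega_M$ of $\omega$, one can build a random MDP with one action and deterministic rewards such that:*

1. *Assumption 1 holds, and the mixing time is at most $L+1$.*
2. *Each state either displays a blank and has reverse value $0$, or displays a triple $(i,\varepsilon,x)$ with $i\in[M]$ and $\varepsilon=\pm1$ and has reverse value $\varepsilon f_{\omega_i}(x)$.*
3. *Every estimator that sees the names, displays and rewards along the trajectory has average squared error at $S_T$ at least $\frac{\Delta}{16}\min\{\frac1{L+1},\frac MT\}$.*

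*Proof.* Let $\alpha\doteq\frac18\min\{\frac1{L+1},\frac MT\}$. A *tape* of type $i$ is a sequence $z_t=(\varepsilon_t,x_t,y_t)$, $t\in[L]$. The pairs $(x_t,y_t)$ are drawn from the episode model given $\omega=\omega_i$, and the $\varepsilon_t$ are independent uniform signs.

There is an idle state $o$, at which the chain stays with probability $1-\alpha$. Otherwise it draws a uniform type $i$ and a fresh tape of that type, and moves to the state $(i,0,z_1,\dots,z_L)$. It then passes deterministically through the states
$$(i,t,\varepsilon_t,x_t,z_{t+1},\dots,z_L),\qquad t=1,\dots,L,$$
and returns to $o$. The reward for entering position $t\in[L]$ is $\varepsilon_ty_t$, which is a function of the departing state. All other rewards are zero. Position $t\in[L]$ displays $(i,\varepsilon_t,x_t)$, and the remaining states display a blank.

We keep only reachable states. The states of each type receive distinct uniformly random names from a large fixed set reserved for that type, independently across types.

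*Claim 1.* The chain is irreducible and has a self-loop at $o$. We have $d_\pi(o)=1/(1+\alpha(L+1))\ge8/9$. From any state, the chain is at $o$ after $L+1$ steps with probability at least $(1-\alpha)^{L+1}\ge7/8$. Its distance from $d_\pi$ is then at most $1/8$.

*Claim 2.* Condition on the MDP and on the current state. Every reward before the last one is either zero or multiplied by an independent sign that the state does not record, so its conditional mean is zero. The last reward is zero at a blank state. At position $t\in[L]$, its conditional mean is $\varepsilon_tf_{\omega_i}(x_t)$ by (2).

*Claim 3.* For $i\in[M]$ and $t\in[L]$, let $E_{it}$ be the event that $S_{T-t-1}=o$, no earlier state has type $i$, and the next transition starts a tape of type $i$. On this event, $S_T$ is at position $t$ of that tape. In particular, the events are disjoint.

The probability that any of $S_0,\dots,S_T$ has type $i$ is at most $(L+1+T)\alpha/M\le1/4$. Hence
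$$\Pr(E_{it})\ge\Big(\frac89-\frac14\Big)\frac\alpha M\ge\frac{\alpha}{2M}.$$
The event depends only on the sequence of types and positions, whose law does not depend on the parameters. Given that sequence and the parameters, the tapes are independent draws from their respective laws.

On $E_{it}$, the $t+1$ visited states of type $i$ are distinct, so their names form a uniformly random tuple of distinct names. The observations are thus a function of $(x_k,y_k)_{k\le t}$ from the current tape and of variables independent of $\omega_i$ and these pairs. Even if the signs are revealed, the conditional expected error is at least $\Delta_t$. Summing over $i$ and $t$ gives $\alpha\Delta/2$. ∎

**Lemma 2.** *Let $\theta$ be uniform on two points of $[-\frac12,\frac12]$ at distance $D$. Given $\theta$, let $y_1,\dots,y_h$ be independent signs with mean $\theta$. If $hD^2\le1$, then $\mathbb E\operatorname{Var}(\theta\mid y_1,\dots,y_h)\ge D^2/16$.*

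*Proof.* Let $P_0,P_1$ be the two laws of the sample, and let $q$ be the posterior probability of the first point. For signs with means $u$ and $u'$, the relative entropy is at most the $\chi^2$ divergence $(u-u')^2/(1-u'^2)$. Hence $\mathrm{KL}(P_0\|P_1)\le4/3$. Using Jensen's inequality twice,
$$\mathbb E[q(1-q)]\ge\Big(\mathbb E\sqrt{q(1-q)}\Big)^2=\frac14\Big(\sum\sqrt{P_0P_1}\Big)^2\ge\frac14e^{-\mathrm{KL}(P_0\|P_1)}\ge\frac1{16}.$$
The posterior variance is $D^2q(1-q)$. ∎

### A.2 Tools for the Upper Bounds

**Lemma 3.** *Let $v$ be a function of the state. Suppose an online rule computes $\hat y_t$ from the first $t$ transitions, and $\sum_{t=1}^T\mathbb E(\hat y_t-v(S_t))^2\le E$. Then $v(S_T)$ can be estimated with mean squared error at most $E/T$.*

*Proof.* For each $t\in[T]$, run the rule on the last $t$ transitions and keep its final output. By stationarity, this output has expected squared error $\mathbb E(\hat y_t-v(S_t))^2$. Average the outputs and use convexity. ∎

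Write $\operatorname{clip}$ for projection onto $[-H,H]$, and define
$$V_t\doteq B^{-2}I+\sum_{k=1}^tx_kx_k^\top,\qquad\ell_t\doteq x_t^\top V_t^{-1}x_t,\qquad\Lambda\doteq K\log(1+TB^2)\le2K\iota .$$
Since $\ell_t=1-\det V_{t-1}/\det V_t$ and $\|x_t\|_2^2\le K$,
$$\ell_t\le\log\frac{\det V_t}{\det V_{t-1}},\qquad\log\frac{\det V_T}{\det V_0}\le\Lambda.\tag{3}$$

**Lemma 4.** (Vovk, 2001; Azoury and Warmuth, 2001) *For any sequence of features, any labels $y_t\in[-H,H]$ and any $w$, the predictions $\hat y_t=x_t^\top V_t^{-1}\sum_{k<t}y_kx_k$ satisfy*
$$\sum_{t=1}^T(\hat y_t-y_t)^2-\sum_{t=1}^T(x_t^\top w-y_t)^2\le B^{-2}\|w\|_2^2+H^2\log\frac{\det V_T}{\det V_0}.$$

For $w=w_*$, the right side is at most $K+H^2\Lambda$. Clipping the predictions preserves the bound.

We next isolate the noise in the reverse return. Write $v_t\doteq\bar v_\pi(S_t)$ and $\Gamma_{k,t}\doteq\prod_{i=k}^{t-1}\gamma(S_i)$, and let
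$$\eta_t\doteq\bar G_t+\Gamma_{0,t}v_0-v_t .$$
Then $|\eta_t|\le2H$, and $\eta_t$ differs from $\bar G_t-v_t$ by at most $H\bar\gamma^t$. Let $\mathcal F_t$ be the $\sigma$-field of the future, generated by $S_t,A_t,R_{t+1},S_{t+1},\dots$.

**Lemma 5.** *If each $z_t$ is bounded and $\mathcal F_t$-measurable, then*
$$\mathbb E\exp\Big(\sum_{t=1}^Tz_t\eta_t-\frac{H^4}2\sum_{t=1}^Tz_t^2\Big)\le1 .$$

*Proof.* Let $\delta_k\doteq R_k+\gamma(S_{k-1})v_{k-1}-v_k$, which is $\mathcal F_{k-1}$-measurable. By (1) and the Markov property, $\mathbb E[\delta_k\mid\mathcal F_k]=0$. Given $\mathcal F_k$, the variable $\delta_k$ lies in an interval of length $2H$.

We have $\eta_0=0$ and $\eta_t=\delta_t+\gamma(S_{t-1})\eta_{t-1}$. Therefore $\sum_tz_t\eta_t=\sum_ku_k\delta_k$, where $u_k\doteq\sum_{t\ge k}\Gamma_{k,t}z_t$ is $\mathcal F_k$-measurable. Young's convolution inequality gives $\sum_ku_k^2\le H^2\sum_tz_t^2$. Hoeffding's lemma gives
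$$\mathbb E\big[\exp(u_k\delta_k-H^2u_k^2/2)\mid\mathcal F_k\big]\le1 .$$
Conditioning successively on $\mathcal F_1,\dots,\mathcal F_T$ completes the proof. ∎

Applying Lemma 5 to $z_t/(2H^4)$ gives
$$\mathbb E\exp\Big(\frac1{4H^4}\sum_t\big(2z_t\eta_t-\tfrac12z_t^2\big)\Big)\le1.\tag{4}$$

## Appendix B: Proofs

### B.1 Proof of Proposition 1

Apply Lemma 4, with clipping, to the labels $y_k=G_k$. These labels are not available at time $t$, so our actual prediction $\hat y_t$ replaces each $G_k$, $k<t$, by its part observed up to time $t$. This changes $G_k$ by at most $H\bar\gamma^{t-k}$.

Since $V_t\succeq V_k$, we have $|x_t^\top V_t^{-1}x_k|\le(\ell_t+\ell_k)/2$. By (3), the replacement changes the predictions by at most $H^2\Lambda$ in total absolute value. The squared loss is $4H$-Lipschitz on $[-H,H]$, so
$$\sum_t\big[(\hat y_t-G_t)^2-(v_\pi(S_t)-G_t)^2\big]\le K+5H^3\Lambda .$$
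The conditional mean of $G_t$ given the trajectory up to $S_t$ is $v_\pi(S_t)$. The left side therefore has expectation $\sum_t\mathbb E(\hat y_t-v_\pi(S_t))^2$, and Lemma 3 gives the first claim.

This argument allows rewards to depend on both ends of a transition. Extend the stationary trajectory to negative times and read it backwards from $S_T$. The result is a stationary Markov reward process whose forward value function is $\bar v_\pi$, by (1). Its last observed state is $S_0$, which gives the second claim. ∎

### B.2 Proof of Theorem 1

**The episode model.** Fix integers $n,m\ge1$ with $2n+1\le K$, and let $a\doteq\frac12\min\{1,B/K\}$. The $L=n^2m$ steps are indexed by $(j,k,h)\in[n]\times[n]\times[m]$ in lexicographic order.

Draw independent fair bits $\sigma_1,\dots,\sigma_n\in\{0,1\}$. Independently, draw the $\theta_{jk}$ as independent copies of $a\sum_{l=1}^m2^{-l}\zeta_l$, where the $\zeta_l$ are independent uniform signs. Given these variables, the labels $y_{jkh}$ are independent signs with means $\theta_{jk}$. Let
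$$p_{jkh}\doteq\mathbb E\big[\theta_{jk}\mid y_{jkh'},\ h'>h\big].$$
The parameter is $\omega\doteq(\sigma,(\sigma_j\theta_j)_{j\in[n]})$, and $f_\omega(x)\doteq x^\top w$, where
$$w\doteq\Big(\sum_i\sigma_i\theta_i,\ \sigma,\ B\Big),\qquad x_{jkh}\doteq\Big(e_k,\ -p_{jkh}e_j-\sum_{i>j}\theta_{ik}e_i,\ \frac1B\Big(p_{jkh}-\sum_{i<j}\sigma_i\theta_{ik}\Big)\Big).$$
Since $na\le B$, we have $\|x_{jkh}\|_\infty\le1$ and $\|w\|_\infty\le B$. Direct calculation gives
$$x_{jkh}^\top w=\sigma_j\theta_{jk}+(1-\sigma_j)p_{jkh}.\tag{5}$$

**Verification of (2).** Fix a step $(j,k,h)$. Condition on $\omega$, on all entries of $\theta$ other than $\theta_{jk}$, and on all later labels. This determines the current and all later features, because these involve only the vectors $\theta_i$ with $i>j$, the products $\sigma_i\theta_i$, and posterior means computed from later labels.

If $\sigma_j=1$, then $\omega$ reveals $\theta_{jk}$, and the conditional mean of $y_{jkh}$ is $\theta_{jk}$. If $\sigma_j=0$, the only information about $\theta_{jk}$ comes from the labels $y_{jkh'}$ with $h'>h$, and the conditional mean is $p_{jkh}$. Both cases agree with (5), so the tower property gives (2).

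**The cost.** The features and labels up to step $(j,k,h)$ are functions of $\theta$, the labels, and $\sigma_1,\dots,\sigma_{j-1}$. These variables are jointly independent of $\sigma_j$. Revealing all of them can only decrease the expected conditional variance, so (5) gives
$$\Delta_{jkh}\ge\tfrac14\,\mathbb E(\theta_{jk}-p_{jkh})^2 .$$

Put $r\doteq m-h+1$, so that $p_{jkh}$ is based on $r-1$ labels. Flipping $\zeta_l$ changes $\theta_{jk}$ by $D_l=a2^{1-l}$. Choose the smallest $l$ with $D_l^2\le1/r$. It exists because $D_m^2\le4^{-m}$, and it satisfies $D_l^2\ge\frac14\min\{a^2,1/r\}$. Revealing all the other digits and applying Lemma 2 gives
$$\mathbb E(\theta_{jk}-p_{jkh})^2\ge\frac1{64}\min\Big\{a^2,\frac1r\Big\}\ge\frac1{64}\cdot\frac{a^2}{1+(r-1)a^2}.$$
Summing over all steps and comparing with an integral,
$$\Delta\ge\frac{n^2}{256}\log(1+ma^2).$$

**The MDP.** Apply Lemma 1 with an $M$ such that $M(2n+1)\le K$. Give the display $(i,\varepsilon,x)$ the feature vector with $\varepsilon x$ in its $i$-th block of $2n+1$ coordinates and zeros elsewhere. Give blanks the zero vector. Concatenating the $M$ weight vectors and padding with zeros shows that Assumption 2 holds. Thus, whenever $n^2m+1\le\min\{T,\tau\}$,
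$$\bar{\mathcal E}(T,K,B,\tau)\ge c\,n^2\log(1+ma^2)\min\Big\{\frac1{n^2m+1},\frac MT\Big\}.\tag{6}$$

For (a), we have $a=1/2$. Take $m=1$ and
$$n=\min\big\{\lfloor(K-1)/2\rfloor,\ \lfloor\sqrt{\tau-1}\rfloor,\ \lfloor\sqrt{T-1}\rfloor\big\},\qquad M=\Big\lfloor\frac K{2n+1}\Big\rfloor\ge\frac K{6n}.$$
Then $n\ge\frac14\min\{K,\sqrt\tau,\sqrt T\}$, and the right side of (6) is at least $c\min\{1,Kn/T\}$. If $\sqrt T$ is the smallest of the three terms, then $Kn/T\ge1/4$. Otherwise $n\ge\frac14\min\{K,\sqrt\tau\}$. Either way, (a) follows.

For (b), take $M=1$, $n=\lfloor(K-1)/2\rfloor\ge K/4$, and $m=\lfloor(T-1)/n^2\rfloor\ge T/K^2$. Substitute into (6) and use $\log(1+u/4)\ge\frac14\log(1+u)$. ∎

### B.3 Proof of Theorem 2

The estimator $\hat v=0$ gives the bound $H^2$. We prove the other two bounds in turn.

#### The bound without mixing

Let $g_t\doteq\sum_{k=1}^t\bar G_kx_k$ and $\hat y_t\doteq\operatorname{clip}(x_t^\top V_t^{-1}g_{t-1})$, and write $e_t\doteq\hat y_t-v_t$. Lemma 4 and the bound $|\bar G_t-v_t-\eta_t|\le H\bar\gamma^t$ give
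$$\sum_t(e_t^2-2e_t\eta_t)\le K+H^2\Lambda+4H^3.\tag{7}$$
We cannot apply (4) to $e_t$, which is not $\mathcal F_t$-measurable. We approximate $(e_t)$ by a member of a small family of sequences that are.

*Step 1: running the forecaster backwards.* For $k\ge t$, write $\bar G_k=\bar G_{t\to k}+\Gamma_{t,k}\bar G_t$. Here $\bar G_{t\to k}$ is the reverse return restarted from zero at time $t$, so it is $\mathcal F_t$-measurable. For a symmetric matrix $V$ and a vector $g$, define
$$z_t(V,g)\doteq\operatorname{clip}\Big(x_t^\top\Big(V-\sum_{k=t+1}^Tx_kx_k^\top\Big)^{-1}\Big(g-\sum_{k=t}^T\bar G_{t\to k}x_k\Big)\Big)-v_t,$$
with $z_t(V,g)\doteq0$ if the matrix is singular. For fixed $(V,g)$, this is $\mathcal F_t$-measurable and bounded by $2H$.

At $(V,g)=(V_T,g_T)$, the matrix equals $V_t$ and the vector equals $g_{t-1}+\bar G_t\sum_{k=t}^T\Gamma_{t,k}x_k$. Hence
$$|e_t-z_t(V_T,g_T)|\le\min\Big\{2H,\ H\ell_t+\frac H2\sum_{j=1}^{T-t}\bar\gamma^j\big(\ell_t+x_{t+j}^\top V_t^{-1}x_{t+j}\big)\Big\}.\tag{8}$$

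Let $d_{t,j}\doteq\log(\det V_{t+j}/\det V_t)$. Call $t$ *bad* if $d_{t,j}>j/(2H)$ for some $j\ge1$. Take the first bad time $t$ with such a $j$, cover the times $t,\dots,t+j-1$, and continue from $t+j$. The corresponding increments of $\log\det V$ are disjoint, so (3) shows that at most $2H\Lambda$ times are bad.

If $t$ is not bad, then $1+x_{t+j}^\top V_t^{-1}x_{t+j}\le e^{d_{t,j}}$ and $\bar\gamma\le e^{-1/H}$ give
$$\bar\gamma^j\,x_{t+j}^\top V_t^{-1}x_{t+j}\le e^{-j/H}\,d_{t,j}\,e^{d_{t,j}}\le e^{-j/(2H)}d_{t,j}.$$
Moreover, $\sum_td_{t,j}\le j\Lambda$ and $\sum_{j\ge1}je^{-j/(2H)}\le4H^2$. Summing (8) over $t$ therefore yields
$$\sum_t|e_t-z_t(V_T,g_T)|\le8H^3\Lambda.\tag{9}$$

*Step 2: rounding.* The entries of $V_T$ and $g_T/H$ have magnitude at most $T+1$. Round them to multiples of $\epsilon\doteq1/(6K^2B^4T^2)$, obtaining $(V',g')$. The rounded pair lies in a deterministic set $\mathcal N$ with $\log|\mathcal N|\le CK^2\iota$.

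We have $\|V_t^{-1}\|_2\le B^2$ and $\|V'-V_T\|_2\le K\epsilon\le1/(2B^2)$. The inverse in the definition of $z_t$ thus moves by at most $2B^4K\epsilon$, and afterwards has norm at most $2B^2$. The vector has norm at most $2HT\sqrt K$ and moves by at most $H\epsilon\sqrt K$. With $z_t'\doteq z_t(V',g')$, it follows that
$$|z_t'-z_t(V_T,g_T)|\le6HK^2B^4T\epsilon=H/T.\tag{10}$$

*Step 3: a union bound.* The map $z\mapsto z^2-2z\eta_t$ is $8H$-Lipschitz on $[-2H,2H]$. Hence (7), (9) and (10) give
$$\sum_t(z_t'^2-2z_t'\eta_t)\le CH^4K\iota .$$
Summing (4) over $\mathcal N$ and using Jensen's inequality gives
$$\mathbb E\sum_t\big(2z_t'\eta_t-\tfrac12z_t'^2\big)\le4H^4\log|\mathcal N| .$$
Adding these inequalities shows that $\mathbb E\sum_tz_t'^2\le CH^4K^2\iota$. By (9) and (10), the same bound holds for $\mathbb E\sum_te_t^2$. Lemma 3 completes this part.

#### The bound with mixing

Let $b\doteq\lceil5(\tau+H)\iota\rceil\le C\tau H\iota$. If $T<3b$, the geometric mean of the two bounds already proved is at most
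$$CH^3K\sqrt{\iota/T}\le CH^3K\sqrt{3b\iota}/T,$$
which suffices. Assume therefore that $Q\doteq\lfloor T/(3b)\rfloor\ge1$.

*Step 1: the estimator.* Consider $Q$ segments of $2b$ transitions each, separated by gaps of $b$ transitions. Restart the reverse return at the beginning of each segment, and call the last $b$ steps of the segment *active*. At each active step, predict by clipped ridge regression with regularizer $B^{-2}I$. The regression uses the features and restarted returns of all active steps so far, including the current one.

For each of the $Qb\ge T/6$ active steps, shift this layout so that the step falls at time $T$, and compute its prediction. Our estimator is the average of these predictions. As in Lemma 3, its error is at most the average error over the active steps of the unshifted layout.

*Step 2: two simplifications.* After $b$ transitions from any state, the chain is within $2^{-\lfloor b/\tau\rfloor}\le T^{-2}$ of $d_\pi$ (Levin and Peres, 2017, Section 4.5). The segments are thus jointly within total variation $1/T$ of independent stationary segments.

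Next, replace each active label by $v_t+\eta_t$, with $\eta_t$ defined relative to the start of its segment. This changes each label by at most $H\bar\gamma^b$, and each prediction by at most $KB^2TH\bar\gamma^b\le H/T$.

Together, the two replacements change the mean squared error by at most $CH^2/T$. We assume from now on that both have been made.

*Step 3: splitting the error.* Let $x_{r,t}$ and $\eta_{r,t}$ belong to active step $t\in[b]$ of segment $r$. Starting from $U_0\doteq B^{-2}I$ and $\psi_0\doteq-U_0w_*$, define
$$U_{r,t}\doteq U_{r-1}+\sum_{k\le t}x_{r,k}x_{r,k}^\top,\quad\xi_{r,t}\doteq\sum_{k\le t}\eta_{r,k}x_{r,k},\quad U_r\doteq U_{r,b},\quad\psi_r\doteq\psi_{r-1}+\xi_{r,b}.$$
Let $I_r\doteq\log(\det U_r/\det U_{r-1})$, so that $\sum_rI_r\le\Lambda$. The error before clipping is $o_{r,t}+n_{r,t}$, with an old and a new part,
$$o_{r,t}\doteq x_{r,t}^\top U_{r,t}^{-1}\psi_{r-1},\qquad n_{r,t}\doteq x_{r,t}^\top U_{r,t}^{-1}\xi_{r,t}.$$
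The squared error after clipping is at most $2o_{r,t}^2+2\min\{n_{r,t}^2,4H^2\}$.

Let $\mathbb E_r$ denote expectation given the first $r-1$ segments, and write $\|u\|_A^2\doteq u^\top Au$. For every fixed $u\in\mathbb R^K$, independence and Lemma 5 give
$$\mathbb E_r\exp\big(2u^\top\xi_{r,t}-2H^4u^\top(U_{r,t}-U_{r-1})u\big)\le1 .$$
Let $\psi$ be any vector determined by the first $r-1$ segments. Multiply by $\exp(u^\top\psi-2H^4u^\top U_{r-1}u)$ and integrate over $u$. Evaluating the Gaussian integrals yields
$$\mathbb E_r\exp\Bigg(\frac{\|\psi+2\xi_{r,t}\|^2_{U_{r,t}^{-1}}-\|\psi\|^2_{U_{r-1}^{-1}}}{8H^4}-\frac12\log\frac{\det U_{r,t}}{\det U_{r-1}}\Bigg)\le1.\tag{11}$$

*Step 4: the new part.* Take $\psi=0$ in (11). By Markov's inequality and a union bound, with probability at least $1-1/T$ we have
$$\|\xi_{r,t}\|^2_{U_{r,t}^{-1}}\le H^4(I_r+4\log T)\quad\text{for all }r,t .$$
On this event, Cauchy–Schwarz and (3) give
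$$\sum_t\min\{n_{r,t}^2,4H^2\}\le\min\big\{H^4I_r(I_r+4\log T),\ 4H^2b\big\}\le H^4I_r\big(2\sqrt b+4\log T\big).$$
The complementary event contributes at most $4H^2$ to the expected total. Hence
$$\mathbb E\sum_{r,t}\min\{n_{r,t}^2,4H^2\}\le H^4\Lambda\big(2\sqrt b+4\log T\big)+4H^2.\tag{12}$$

*Step 5: the old part.* Let $\Phi_r\doteq\|\psi_r\|^2_{U_r^{-1}}$ and $D_r\doteq\Phi_{r-1}-\|\psi_{r-1}\|^2_{U_r^{-1}}$. The Sherman–Morrison formula gives
$$U_{r,t-1}^{-1}-U_{r,t}^{-1}\succeq U_{r,t}^{-1}x_{r,t}x_{r,t}^\top U_{r,t}^{-1},$$
so $\sum_to_{r,t}^2\le D_r$.

Take $\psi=\psi_{r-1}$ and $t=b$ in (11). By Jensen's inequality,
$$\mathbb E_r\|\psi_{r-1}+2\xi_{r,b}\|^2_{U_r^{-1}}\le\Phi_{r-1}+4H^4\,\mathbb E_rI_r .$$
Since $\psi_r$ is the midpoint of $\psi_{r-1}$ and $\psi_{r-1}+2\xi_{r,b}$, convexity gives
$$\mathbb E\Phi_r\le\mathbb E\Phi_{r-1}-\tfrac12\mathbb ED_r+2H^4\,\mathbb EI_r .$$
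Telescoping, and using $\Phi_0\le K$ and $\Phi_Q\ge0$, we obtain
$$\mathbb E\sum_{r,t}o_{r,t}^2\le2K+4H^4\Lambda.\tag{13}$$

By (12) and (13), the total expected error over the active steps is at most $CH^4K\iota(\sqrt b+\iota)\le CH^5K\sqrt\tau\,\iota^2$. Dividing by $Qb\ge T/6$ completes the proof. ∎

### B.4 Proof of Theorem 3

**Upper bound.** Let $\hat f_t$ minimize $\sum_{k\le t}(f(x_k)-\bar G_k)^2$ over the class. Apply (4) to $z_k=(f-f_*)(x_k)\mathbb 1\{k\le t\}$ for every $f$ and $t$. With probability at least $1-1/T$, all these sequences satisfy
$$\sum_k2z_k\eta_k\le\tfrac12\sum_kz_k^2+4H^4\log(NT^2).$$
For $f=\hat f_t$, optimality gives $\sum_kz_k^2\le\sum_k2z_k\eta_k+4H^3$. On the event above, for all $t$,
$$\sum_{k\le t}(\hat f_t-f_*)^2(x_k)\le\beta\doteq8H^4\log(NT^2)+8H^3 .$$

Following Foster et al. (2024), let $W_t$ be the set of $f$ such that $\sum_{k\le s}(f-\hat f_s)^2(x_k)\le\beta$ for all $s\le t$. Predict the average of $f(x_t)$ over $W_t$, or zero if $W_t$ is empty. On the event above, $f_*\in W_T$, and every $f\in W_t$ satisfies $\sum_{k\le t}(f-f_*)^2(x_k)\le4\beta$.

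For $f\in W_1$, let $t_f$ be the last time at which $f\in W_t$. Since the sets are nested, convexity bounds the cumulative error by
$$\sum_{f\in W_1}\sum_{t\le t_f}\frac{(f-f_*)^2(x_t)}{|W_t|}\le4\beta\sum_{f\in W_1}\frac1{|W_{t_f}|}\le4\beta(1+\log N).$$
The last step holds because the function with the $i$-th largest $t_f$ has $|W_{t_f}|\ge i$. The complementary event adds at most $4H^2$ in expectation. Lemma 3, together with the trivial estimator $\hat v=0$, gives the upper bound.

**First lower bound.** Let $n\doteq\min\{\lfloor\log_4N\rfloor,\lfloor\sqrt{T-1}\rfloor\}$. Draw independent uniform signs $\theta_{jk}$ and fair bits $\sigma_j$, and let $\omega\doteq(\sigma,(\sigma_j\theta_j)_j)$. At step $(j,k)\in[n]^2$, in lexicographic order, let
$$y_{jk}\doteq\theta_{jk},\qquad x_{jk}\doteq\Big(j,\ k,\ (\theta_{ik})_{i>j},\ \prod_{i<j}\theta_{ik}^{\sigma_i}\Big).$$
Put $\nu_k\doteq\prod_i\theta_{ik}^{\sigma_i}$, and define
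$$f_\omega\big(j,k,(u_i)_{i>j},u\big)\doteq\sigma_j\,\nu_k\,u\prod_{i>j}u_i^{\sigma_i}.$$
Then $f_\omega(x_{jk})=\sigma_j\theta_{jk}$. The function $f_\omega$ depends only on $(\nu,\sigma)$, so there are at most $4^n\le N$ such functions.

If $\sigma_j=1$, then $\omega$ determines $y_{jk}$. If $\sigma_j=0$, then $y_{jk}$ is a uniform sign given $\omega$, $x_{jk}$ and all later steps. Thus (2) holds. The data up to step $(j,k)$ are functions of $(\theta,\sigma_1,\dots,\sigma_{j-1})$, so $\Delta\ge n^2/4$. Lemma 1 with $M=1$ gives
$$\bar{\mathcal E}_{\rm fin}(T,N)\ge\frac{n^2}{64T}\ge c\min\Big\{1,\frac{\log^2N}T\Big\}.\tag{14}$$

**Second lower bound.** Let $M\doteq\lfloor\log_2N\rfloor$. If $T<\max\{169,M^2\}$, then (14) is already a positive constant, and we are done. Otherwise, let $h\ge1$ be the largest integer with $12^h+1\le\sqrt T$, so that $h\ge c\log T$.

Let $\omega$ be a uniform sign and $f_\omega(x)\doteq\omega x/2$. The episode consists of $6^h$ blocks of length $2h$, so $L\le12^h$. Generate the blocks from last to first, with $x=1$ and with labels that are independent signs of mean $\omega/2$. As soon as a block equals $(+1,-1,\dots,+1,-1)$, stop, and set $x=y=0$ at all earlier steps. Each $x_t$ is determined by later blocks, so (2) holds.

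The alternating block has probability $(3/16)^h$ under either value of $\omega$. The stopping position is therefore independent of $\omega$, and stopping occurs with probability at least $1-e^{-1}$. Given the stopping position, all data up to the end of the alternating block are deterministic. Even if that position is revealed, each of the block's $2h$ steps has conditional variance $1/4$. Hence $\Delta\ge h/4$.

Apply Lemma 1 with $M$ types, which yields a class of $2^M\le N$ functions. Since $L+1\le\sqrt T\le T/M$,
$$\bar{\mathcal E}_{\rm fin}(T,N)\ge\frac{hM}{64T}\ge c\,\frac{\log N\cdot\log T}{T}.$$
Averaging this bound with (14) completes the proof. ∎
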